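# A short proof of stability and performance for approximate infinite-horizon predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The terminal cost of a predictive controller can be trained offline by approximate value iteration. Beckenbach and Streif showed that, beyond an explicit horizon, the resulting controller is asymptotically stabilizing and nearly optimal on a prescribed sublevel set of its value function. Their main assumptions are an admissible initial controller with exponentially decaying stage cost, an admissible final controller, and training errors of at most a fraction $c<1$ of the state cost. This note gives a short, self-contained proof under their assumptions. A single induction shows that each training step preserves a relaxed Lyapunov inequality with factor $(1+c)/(1-c)$. This replaces the external error analysis on which the original proof rests. The original horizon and performance bounds follow, with improved constants.

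## I. Introduction

A predictive controller replaces an infinite-horizon optimal control problem by a sequence of finite ones, and a terminal cost stands in for the discarded tail. Stability and performance depend on how nearly this cost is a control Lyapunov function. If it violates the Lyapunov inequality by a bounded relative amount, a long horizon can make up for the violation under suitable controllability conditions [2]–[4].

Approximate dynamic programming is one way to compute a terminal cost. Heydari studied value iteration started from a stabilizing controller, first without and then with an error in each update [5], [6]. The exact iterates decrease monotonically, but the approximate ones need not.

Beckenbach and Streif [1] used such an approximate iterate as terminal cost. Their main result [1, Props. 2 and 3] bounds the stabilizing horizon and the closed-loop cost in terms of the error margin $c$. Its proof imports two analyses:

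- From [6] it takes an additive Lyapunov estimate. That estimate needs two auxiliary exact value iterations enclosing the approximate one, and the monotonicity of exact value iteration. It also needs one induction that sums errors along trajectories of time-varying controllers, and another that unrolls the iteration to bound these sums. In [1] the estimate is then converted into a relative one.
- From Köhler and Allgöwer [3, Thm. 5] it takes the decay of the predicted terminal cost, which in turn invokes [2], [7].

A later variant without a stabilizing initial controller [8] is not treated or compared here.

This note proves the relative Lyapunov inequality directly, by using it as its own induction hypothesis (Section II). The auxiliary iterations, the error sums and the conversion all disappear. Section III states the stability and performance bounds, including those of [1]. Their proofs in the appendix follow the approach of [3], condensed into one scalar lemma. No external result is used. Section IV evaluates the bounds for the example of [1].

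## II. Problem Setup and Preliminaries

Consider the system

$$x(k+1)=f(x(k),u(k)),\qquad x(k)\in\mathbb X,\quad u(k)\in\mathbb U, \tag{1}$$

where $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ are compact neighborhoods of the origin and $f(0,0)=0$. The input-affine structure of $f$ in [1] is not needed. The stage cost is $l(x,u)=Q(x)+u^\top Ru$, with $Q$ continuous and positive definite and $R\succ0$. Write $l^*=Q$, so that $l^*(x)\le l(x,u)$ for every $u\in\mathbb R^m$.

**Assumption 1.** On $\mathbb X$, $\underline\alpha(\|x\|)\le l^*(x)\le\overline\alpha(\|x\|)$ for some $\mathcal K$-functions $\underline\alpha,\overline\alpha$.

Let $J$ denote the stage cost accumulated over an infinite horizon, and let $V_\infty(x)$ be its minimum subject to (1) and $x(0)=x$. For a horizon $N\ge1$ and a terminal cost $V_f$, the predictive controller solves

$$\mathcal V_N(x)=\min\Big\{\sum_{k=0}^{N-1}l(x(k),u(k))+V_f(x(N))\ :\ (1),\ x(0)=x\Big\} \tag{2}$$

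and applies the first input $\kappa_N(x)$ of a minimizer. As in [1], finite minima are taken to be attained. Infeasible problems have the value $\infty$.

### A. Approximate Dynamic Programming

Training takes place on a neighborhood $\Omega\subset\mathbb X$ of the origin. It starts from a feedback $\mu_{-1}$ with infinite-horizon cost $V_0(x)=J(x,\mu_{-1})$. It produces approximants $\hat V_0,\dots,\hat V_{\mathcal I+1}$, with $\mathcal I\ge0$, which are real and continuous on $\Omega$ and vanish at the origin. With the notation $\hat V_{-1}:=\hat V_0$, the initialization and the updates take the same form:

$$\hat V_{i+1}(x)=l(x,\mu_i(x))+\hat V_i(f(x,\mu_i(x)))+e_i(x),\qquad x\in\Omega,\quad -1\le i\le\mathcal I. \tag{3}$$

Here $e_i$ is the training error, and for $i\ge0$ the input $\mu_i(x)$ minimizes $l(x,u)+\hat V_i(f(x,u))$ over $u\in\mathbb R^m$. The terminal cost is $V_f=\hat V_{\mathcal I+1}$.

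**Assumption 2.** On $\Omega$, $V_0\le\gamma_0l^*$ for a constant $\gamma_0$. Necessarily $\gamma_0\ge1$.

**Assumption 3.** On $\Omega$, $|e_i|\le c\,l^*$ for all $i$ and a constant $c\in[0,1)$.

In [1] the approximants are defined on $\Omega$ only, which amounts to giving them the value $\infty$ elsewhere. Then every $r>0$ satisfies

$$\hat V_i(x)>r\qquad\text{for all }x\notin\Omega\text{ and all }i. \tag{4}$$

Fix $r>0$. Only (4) is used below, so the results also hold for finite extensions satisfying (4). In that case $\Omega$ need not be invariant, and (2) has no implicit terminal constraint.

Since $|e_i(x)|\le c\,l(x,u)$ for every $u$, equation (3) gives, for $x\in\Omega$,

$$\hat V_{i+1}(x)\ge(1-c)\,l(x,\mu_i(x))+\hat V_i(f(x,\mu_i(x))), \tag{5a}$$

$$\hat V_{i+1}(x)\le(1+c)\,l(x,u)+\hat V_i(f(x,u)). \tag{5b}$$

In (5b), $u$ is arbitrary if $i\ge0$, and $u=\mu_{-1}(x)$ if $i=-1$. Put

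$$\lambda=\frac{1+c}{1-c},\qquad\delta=\lambda-1=\frac{2c}{1-c}.$$

**Lemma 1.** *Suppose that Assumption 3 holds and $\hat V_0\ge0$. If $-1\le i\le\mathcal I$ and $\hat V_{i+1}(x)\le r$, then $x$ and $y=f(x,\mu_i(x))$ lie in $\Omega$, and*

$$(1+c)\,l(x,\mu_i(x))+\hat V_{i+1}(y)\le\lambda\hat V_{i+1}(x). \tag{6}$$

*Proof.* By (4), $x\in\Omega$. By (5a), $\hat V_i(y)\le r$, so $y\in\Omega$ as well.

Now use induction on $i$. First, $\hat V_{i+1}(y)\le\lambda\hat V_i(y)$. For $i=-1$ this holds because $\hat V_{-1}=\hat V_0\ge0$. For $i\ge0$ it follows from (5b) at $y$ with $u=\mu_{i-1}(y)$, and (6) for $i-1$ at $y$. Hence, by (5a),

$$(1+c)\,l(x,\mu_i(x))+\hat V_{i+1}(y)\le\lambda\big[(1-c)\,l(x,\mu_i(x))+\hat V_i(y)\big]\le\lambda\hat V_{i+1}(x).\qquad\blacksquare$$

**Remark 1.** For $c=0$ this is the familiar monotonicity induction for value iteration [5, Lemma 1]. Absorbing errors into multiples of the stage cost goes back to relaxed dynamic programming [9] and also occurs in [6]. Relative bounds between consecutive exact value functions are used in [2], [7]. The observation here is that the single factor $\lambda$ survives every inexact update, so errors never have to be summed.

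### B. Preliminary Local Analysis

The remaining two assumptions of [1] concern the first and the last controller.

**Assumption 4.** There are $C\ge1$ and $\sigma\in(0,1)$ such that every trajectory under $\mu_{-1}$ starting in $\Omega$ satisfies the constraints in (1) and

$$l(x(k),\mu_{-1}(x(k)))\le C\sigma^kl^*(x(0))\qquad\text{for all }k\ge0.$$

As in the estimates of [1], $C$ and $\sigma$ do not depend on the length of the trajectory.

**Assumption 5.** The final controller satisfies $\mu_{\mathcal I}(\Omega)\subset\mathbb U$.

Following [1], choose $d>0$ with $\{x\in\mathbb X:l^*(x)\le d/(2\gamma_0)\}\subset\Omega$, and set

$$\varepsilon=\frac{d}{2\gamma_0C},\qquad\mathbb X_f=\{x\in\mathbb X:l^*(x)\le\varepsilon\}. \tag{7}$$

A trajectory under $\mu_{-1}$ starting in $\mathbb X_f$ satisfies $l^*\le C\varepsilon$ throughout, and so stays in $\Omega$.

**Proposition 1.** *Under Assumptions 1–4, all $\hat V_i$ are nonnegative. Moreover, on $\mathbb X_f$ and for every $N\ge1$,*

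$$V_\infty\le V_0,\qquad V_f\le(1+c)V_0,\qquad\mathcal V_N\le(1+c)V_0. \tag{8}$$

*Proof.* Let $x_k$ be the trajectory under $\mu_{-1}$ from $x\in\Omega$, with stage costs $l_k$. It tends to the origin by Assumptions 1 and 4. By (5a), $\hat V_0(x_k)\ge\hat V_0(x_{k+1})$ while $x_k\in\Omega$. Either the trajectory reaches a point outside $\Omega$, where $\hat V_0>0$, or it stays in $\Omega$ and $\hat V_0(x_k)\to0$. So $\hat V_0\ge0$, and (5a) passes this on to every $\hat V_i$.

Let $x\in\mathbb X_f$. The trajectory is feasible, so $V_\infty(x)\le V_0(x)$. Apply (5b) along it from time $N\ge0$ on, with $i=\mathcal I,\dots,0,-1,-1,\dots$ in turn. For all large $M$ this gives

$$\sum_{k<N}l_k+V_f(x_N)\le(1+c)\sum_{k<M}l_k+\hat V_0(x_M).$$

The right side tends to $(1+c)V_0(x)$. The left side equals $V_f(x)$ for $N=0$ and is at least $\mathcal V_N(x)$ for $N\ge1$. $\blacksquare$

## III. Stability and Performance Analysis

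Fix $\beta>0$ and write $\mathbb X_{\mathcal V}(\beta)=\{x\in\mathbb X:\mathcal V_N(x)\le\beta\}$. The aim is asymptotic stability on this set, together with

$$J(x,\kappa_N)\le\frac{1}{\alpha_1}\mathcal V_N(x)\le\frac{\alpha_2}{\alpha_1}V_\infty(x),\qquad x\in\mathbb X_{\mathcal V}(\beta). \tag{9}$$

Let $\gamma_1,\gamma_2>1$ be any constants with

$$(1+c)V_0\le\gamma_1l^*,\qquad V_0\le\gamma_2l^*\qquad\text{on }\mathbb X_f. \tag{10}$$

They exist by Assumption 2. For $j=1,2$, choose an integer $N_j'\ge\max\{0,\beta/\varepsilon-\gamma_j\}$ and put

$$\theta_j=(1-1/\gamma_j)^{N-N_j'},\qquad L_j=\ln\gamma_j-\ln(\gamma_j-1).$$

Below, $\ln0=-\infty$.

**Proposition 2.** *Suppose that Assumptions 1–5 and (4) hold, and that*

$$N>\underline N_1:=N_1'+\frac1{L_1}\max\Big\{0,\ \ln\frac{\min\{\beta,\gamma_1\varepsilon\}}{r},\ \ln(\delta\gamma_1)\Big\}. \tag{11}$$

*Then $\mathbb X_{\mathcal V}(\beta)$ is invariant under $\kappa_N$, the origin is asymptotically stable on it, and the first inequality in (9) holds with $\alpha_1=1-\delta\gamma_1\theta_1\in(0,1]$.*

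**Proposition 3.** *Suppose that Assumptions 1–4 and (4) hold, and that the horizon $N\ge1$ satisfies*

$$N\ge\underline N_2:=N_2'+\frac1{L_2}\max\big\{0,\ \ln\min\{\beta/\varepsilon,\gamma_2\}\big\}. \tag{12}$$

*Then $\mathcal V_N\le\alpha_2V_\infty$ on $\mathbb X_{\mathcal V}(\beta)$, with $\alpha_2=1+\big((1+c)\gamma_0-1\big)\theta_2$.*

Both are proved in the appendix. Note that $\alpha_2/\alpha_1\to1$ geometrically as $N\to\infty$. The main result of [1] is the following special case.

**Corollary 1** ([1, Props. 2 and 3]). *Under Assumptions 1–5, take*

$$\gamma_1=C\Big(\frac1{1-\sigma}+2\gamma_0\Big),\qquad\gamma_2=\frac C{1-\sigma},\qquad\bar\delta=\frac{c(1-c)+4c\gamma_0}{(1-c)^2}.$$

*If*

$$N>N_1'+\frac1{L_1}\max\Big\{0,\ \ln\frac{\min\{\beta/\varepsilon,\gamma_1\}}{1-c},\ \ln(\bar\delta\gamma_1)\Big\},$$

*then the closed loop is asymptotically stable on $\mathbb X_{\mathcal V}(\beta)$, and the first inequality in (9) holds with $\alpha_1=1-\bar\delta\gamma_1\theta_1>0$. If $N\ge\underline N_2$, the second holds with $\alpha_2=1+2\gamma_0\theta_2$ and any $\alpha_1>0$.*

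*Proof.* These $\gamma_1,\gamma_2$ satisfy (10) by Assumptions 2 and 4. Apply Propositions 2 and 3 with $r=(1-c)\varepsilon$. Use $\delta\le\bar\delta$, which follows from $\gamma_0\ge1$, and $(1+c)\gamma_0-1\le2\gamma_0$. $\blacksquare$

**Remark 2.** The proof in [1] applies the bound $V_f\ge(1-c)l^*$ at the predicted terminal state before that state is known to lie in $\Omega$. One may therefore also read [1] as using an extension of $V_f$ to $\mathbb X$ that obeys this bound. Such an extension exceeds $(1-c)\varepsilon$ outside $\Omega$, so Corollary 1 covers this reading too. The second threshold in [1] is the maximum of (12) and a further term, which is not needed. Its formula for $N_2'$ has $c$ in place of $\beta$, which is read here as a misprint (compare [3]).

## IV. Case Study

For the orbital rendezvous problem, [1] reports $C=9.3204$, $\sigma=0.9125$ and $c=0.33$. It gives no value of $\gamma_0$, so take $\gamma_0=C/(1-\sigma)\approx106.5$, which Assumption 4 permits. Let $\beta=(1+c)\gamma_0\varepsilon$, $r=(1-c)\varepsilon$ and $N_1'=0$. With the reported constants taken as given, the formulas evaluate as follows.

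| | $\gamma_1$ | Lyapunov defect | horizon threshold |
|---|---|---|---|
| Corollary 1, as in [1] | $2092$ | $\bar\delta\approx314$ | about $28\,000$ |
| Proposition 2 with $\gamma_1=(1+c)\gamma_0$ | $141.7$ | $\delta\approx0.985$ | about $756$ |

The shorter argument is thus also less conservative. Both thresholds remain far above the horizon $N=10$ used in the simulations of [1].

## V. Conclusion

When training errors are at most a fraction $c<1$ of the state cost, stabilizing value iteration preserves the relaxed Lyapunov inequality (6), with a factor that depends on $c$ alone. Together with one comparison trajectory and one scalar decay estimate, this proves the stability and performance result of [1] under its original assumptions. Errors that do not vanish at the origin fall outside Assumption 3 and are not covered.

## Appendix

Both proofs use the following scalar form of the two-interval argument in [3, proof of Thm. 5].

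**Lemma 2.** *Let $j\in\{1,2\}$ and $N\ge\max\{1,N_j'\}$. For $0\le k<N$, let $x_k\in\mathbb X$, $u_k\in\mathbb U$ and $l_k=l(x_k,u_k)$. Suppose that $w_0,\dots,w_N\in[0,\beta]$ satisfy $w_k=l_k+w_{k+1}$, and that $w_k\le\gamma_jl^*(x_k)$ whenever $x_k\in\mathbb X_f$. Then*

$$w_N\le\theta_j\min\{w_0,\gamma_j\varepsilon\}\le\theta_j\gamma_jl_0. \tag{13}$$

*Proof.* Either $x_k\in\mathbb X_f$ or $l_k>\varepsilon$. In both cases

$$\min\{w_k,\gamma_j\varepsilon\}\le\gamma_jl_k.$$

For $k=0$ this is the second inequality in (13). It also shows that the nonincreasing sequence $w_k$ loses at least $\varepsilon$ per step while it exceeds $\gamma_j\varepsilon$, and at least the fraction $1/\gamma_j$ per step afterwards. Since $w_0\le\gamma_j\varepsilon+N_j'\varepsilon$, it follows that $w_{N_j'}\le\min\{w_0,\gamma_j\varepsilon\}$. The remaining $N-N_j'$ steps contribute the factor $\theta_j$. $\blacksquare$

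*Proof of Proposition 2.* Condition (11) gives $\theta_1\min\{\beta,\gamma_1\varepsilon\}\le r$ and $\delta\gamma_1\theta_1<1$.

Let $(x_k,u_k)$ solve (2) at $x\in\mathbb X_{\mathcal V}(\beta)$, and let $w_k$ be its cost from time $k$ on. Thus $w_N=V_f(x_N)$, and $w_k=\mathcal V_{N-k}(x_k)$ for $k<N$ by optimality. By (8) and (10), Lemma 2 applies with $j=1$. It yields

$$w_N\le r\qquad\text{and}\qquad w_N\le\theta_1\gamma_1l_0.$$

By Lemma 1 with $i=\mathcal I$ and Assumption 5, the input $u_N=\mu_{\mathcal I}(x_N)$ lies in $\mathbb U$, its successor $x_{N+1}$ lies in $\Omega\subset\mathbb X$, and $l(x_N,u_N)+V_f(x_{N+1})\le\lambda w_N$. So $u_1,\dots,u_N$ is feasible at $x_1=f(x,\kappa_N(x))$, and

$$\mathcal V_N(x_1)\le w_0-l_0+\delta w_N\le\mathcal V_N(x)-\alpha_1\,l(x,\kappa_N(x)). \tag{14}$$

Hence $\mathbb X_{\mathcal V}(\beta)$ is invariant. Summing (14) along the closed loop gives $\alpha_1J(x,\kappa_N)\le\mathcal V_N(x)$.

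For stability, let $\bar\gamma=\max\{\gamma_1,\beta/\varepsilon\}$. Then $l^*\le\mathcal V_N\le\bar\gamma\,l^*$ on $\mathbb X_{\mathcal V}(\beta)$: the upper bound follows from (8) and (10) inside $\mathbb X_f$, and from $l^*>\varepsilon$ outside it. With (14) and Assumption 1, the closed loop therefore satisfies

$$\underline\alpha(\|x(k)\|)\le\bar\gamma\,(1-\alpha_1/\bar\gamma)^k\,\overline\alpha(\|x(0)\|).$$

Since $\mathcal V_N\le\gamma_1l^*$ on $\mathbb X_f$, the set $\mathbb X_{\mathcal V}(\beta)$ is a neighborhood of the origin. This proves asymptotic stability. $\blacksquare$

*Proof of Proposition 3.* Let $x\in\mathbb X_{\mathcal V}(\beta)$. As in [3], one may assume $V_\infty(x)\le\beta$, since otherwise the claim follows from $\alpha_2\ge1$.

Let $(x_k,u_k)$ be infinite-horizon optimal from $x$, and put $w_k=V_\infty(x_k)$. By (8) and (10), Lemma 2 applies with $j=2$. Together with (12), it gives $w_N\le\theta_2w_0$ and $w_N\le\varepsilon$. As $l^*(x_N)\le w_N$, the state $x_N$ lies in $\mathbb X_f$. So $V_f(x_N)\le(1+c)\gamma_0w_N$ by (8) and Assumption 2. Using the first $N$ inputs in (2),

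$$\mathcal V_N(x)\le w_0-w_N+V_f(x_N)\le w_0+\big((1+c)\gamma_0-1\big)\theta_2w_0=\alpha_2V_\infty(x).\qquad\blacksquare$$
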